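# Two Demonstrations per Expert: The Minimax Value of Expert Data under Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online decision-making with reward-free demonstrations from experts who acted on a context hidden from the learner. Balazadeh et al. (2024) introduced this problem. In bandit experiments, they found that demonstrations are nearly as useful as the true prior and that regret tracks their entropy. We determine what holds in general environments. Suppose there are $M$ contexts, the demonstrations have entropy at most $\kappa$, and the learner plays $T$ episodes. With one demonstration from each of infinitely many experts, the minimax regret is $\Theta(\min\{\kappa,1\}T)$, already for $M=2$. With two demonstrations from each, it is $\widetilde\Theta(\min\{\kappa T,\sqrt{M\kappa T}\})$. This is also the minimax regret of an oracle that knows the prior and every context's rewards and transitions. The bounds do not depend on the number of states, the number of actions or the horizon, and they allow partial observability and context-dependent transitions. The main step is a regret bound for posterior sampling in terms of the linear rank of the experts' trajectory distributions. We also give a finite-sample guarantee that needs no separation between contexts.

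## 1 Introduction

Demonstrations can replace much of the exploration in reinforcement learning (RL), provided that the expert and the learner face the same task. Often they do not. A teacher adapts to traits of a student that are never recorded, so the recorded lessons mix the solutions of many different problems.

Balazadeh et al. [1] model this situation with a hidden context drawn from an unknown prior. Their algorithm, ExPerior, fits a prior to the demonstrations and then runs posterior sampling. In bandits, it performs about as well as sampling from the true prior, and its regret grows with the entropy of the expert's action. They propose entropy as a measure of unobserved heterogeneity, prove a bandit regret bound for a different algorithm, and leave regret in Markov decision processes (MDPs) open. This raises a basic question: *when can demonstrations stand in for the prior?*

The answer depends on how the data are collected. Suppose there are two kinds of student and many exercises. Each exercise can be taught in two ways, and the two kinds always need opposite ways. One lesson per student shows only that each way is right half of the time, so the learner must solve every exercise from scratch. Two lessons per student show which choices go together.

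With more contexts, pairs do not identify the experts' policies. They also contain no rewards, and they say nothing about the result of an action that the expert did not take. We show that they nevertheless suffice for the optimal worst-case regret.

**Contributions.** We determine the minimax regret, up to logarithmic factors, for every number of demonstrations per expert (Theorem 1). With one, no online learner improves on behaviour cloning by more than a constant factor. With two, the learner attains the rate of an oracle that knows the prior. For shared transitions, we give an explicit maximum-entropy algorithm with regret $9\sqrt{d\kappa T}$, where $d\le M$ is the rank of the distribution of pairs (Theorem 2). For arbitrary transitions, we show that regret $\widetilde O(\sqrt{dT})$ is attainable whenever the expert's trajectory distribution lies in a known $d$-dimensional subspace (Theorem 4). This requires no assumption on rewards, value functions or other policies. It tolerates misspecification, and so extends to infinitely many contexts and to finitely many demonstrations (Corollary 5 and Theorem 6).

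## 2 Related Work

Guarantees for online RL with demonstrations usually assume that the expert solves the learner's own task [2, 3]. Work on latent bandits allows heterogeneity, but takes reward models or estimates of them as given [4]. Closest to our setting, Kausik et al. [5] learn a $d$-dimensional subspace of linear bandit parameters by splitting offline trajectories in two. With enough data they obtain regret $\widetilde O(d\sqrt T)$. Their data contain rewards, and their logging policy must ignore the context. Our data have neither property, and our subspace consists of trajectory distributions.

Grouped samples are a classical tool for mixtures. Identifying a general mixture of $M$ distributions takes $2M-1$ samples per group [6]. Johnson et al. [7] use pairs of expert responses to quantify uncertainty and detect unsafe actions, without an online learning phase.

For $K$-armed bandits with a known prior, Russo and Van Roy [8] prove regret $O(\sqrt{K\kappa T})$. Analyses of posterior sampling in MDPs [9, 10] also assume the correct prior. Eldowa et al. [11] bound regret against a known finite set of outcome distributions. Applied to a net of a $d$-dimensional family, their bound gives $\widetilde O(d\sqrt T)$ for known transitions. We save a factor $\sqrt d$ and allow the transitions to be unknown.

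Our proofs borrow several ideas. Algorithm 1 is entropic mirror descent, as in [12, 13], and its analysis uses a rank bound for perturbed identity matrices in the spirit of [14]. Chaining of mutual information is due to [15] and was applied to linear bandits in [16]. We build our chain from samples, following Maurey's empirical method as used for subspaces of $L_1$ [17]. Passing from Bayesian to worst-case regret by duality is standard [18].

## 3 Problem Setup

**Decision Model for Unobserved Heterogeneity.** Fix finite sets $\mathcal S,\mathcal A$ and a horizon $H$. Let $\mathcal X$ be the set of trajectories $\tau=(s_1,a_1,\dots,s_H,a_H)$. Transitions and policies may depend on the whole history within an episode. The model therefore includes partially observable MDPs, with $s_h$ as the observation. Write
$$\mathcal T(\tau)=\prod_h\mathcal T(s_h\mid s_{<h},a_{<h}),\qquad \pi(\tau)=\prod_h\pi(a_h\mid s_{\le h},a_{<h}).$$

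A *context* $c$ consists of transitions $\mathcal T_c$, a mean episode reward $r_c:\mathcal X\to[0,1]$ and an expert policy $\pi_c$. The expert's trajectory distribution is $P_c(\tau)=\pi_c(\tau)\mathcal T_c(\tau)$.

The learner faces one hidden context $c\sim\mu$ for $T$ episodes. In episode $t$ it runs a policy and observes the trajectory $\tau_t$ and a reward $y_t\in\{0,1\}$ with mean $r_c(\tau_t)$. Rewards in $[0,1]$ reduce to this case by randomized rounding. The regret of a learner $\mathsf L$ is
$$\mathrm{Reg}(\mathsf L,c)=T\langle P_c,r_c\rangle-\mathbb E\sum_{t=1}^Ty_t,\qquad \mathrm{Reg}(\mathsf L,\mu)=\mathbb E_{c\sim\mu}\mathrm{Reg}(\mathsf L,c).$$
For optimal experts, this is the Bayesian regret of [1]. Our upper bounds do not need optimality, and our lower bounds use optimal experts.

**Assumption 1 (Deterministic Experts).** Each $\pi_c$ is deterministic, so $\pi_c(\tau)\in\{0,1\}$.

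This covers optimal experts who break ties consistently. It is in force everywhere except Theorem 2.

**Expert Demonstrations.** Each expert draws a context from $\mu$ and supplies $m$ independent trajectories, without rewards. Their joint distribution is $P^{(m)}=\mathbb E_\mu P_c^{\otimes m}$. The setting of [1] is $m=1$. As in the regret theorem of [1], we first give the learner this distribution exactly. Section 6.1 treats finite samples.

**Definition 1 (Entropy and Rank).** The *entropy* of $\mu$ is the mutual information $\mathrm{Ent}(\mu)=I(c;\tau)$, where $\tau\sim P_c$. The *expert subspace* $U_\mu\subseteq\mathbb R^{\mathcal X}$ is the column space of the matrix $P^{(2)}=\mathbb E_\mu P_cP_c^\top$. Its dimension is the *rank* of $\mu$.

With shared transitions, $\mathrm{Ent}(\mu)$ is the sum over steps of the entropy of the expert's action given the history. In a bandit it is the entropy of the optimal arm, the quantity studied in [1]. If $\mu$ has $M$ contexts, then $U_\mu$ is the span of their distributions $P_c$. The rank is then at most $M$, and $\mathrm{Ent}(\mu)\le\log M$.

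## 4 The Value of Demonstrations under Unobserved Heterogeneity

**Definition 2 (Minimax Regret).** Let
$$\mathfrak R_m(M,\kappa,T)=\sup_{\mathcal S,\mathcal A,H}\ \inf_{\mathsf L}\ \sup_\mu\ \mathrm{Reg}\big(\mathsf L(P^{(m)}),\mu\big),$$
where $\mu$ ranges over priors with at most $M$ contexts and entropy at most $\kappa$. Define $\mathfrak R_{\rm oracle}$ in the same way, but give the learner $\mu$ itself, including all its rewards, transitions and policies.

**Theorem 1 (One versus Two Demonstrations).** Let $M\ge2$, $0<\kappa\le\log M$ and $\bar\kappa=\kappa/\log M$. There is a universal constant $C$ such that:

1. With one demonstration per expert,
$$\tfrac1{32}\min\{\kappa,1\}\,T\le\mathfrak R_1\le\min\{\kappa,1\}\,T .$$
2. For every $m\ge2$,
$$\tfrac1{32}\min\big\{\bar\kappa T,\sqrt{M\bar\kappa T}\big\}\le\mathfrak R_{\rm oracle}\le\mathfrak R_m\le\min\Big\{\kappa T,\ C\sqrt{M\kappa T}\log\frac{2M}{\kappa}\Big\}.$$

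The proof is in Appendix A.7. Taking $\kappa=\log M$ removes the entropy constraint. Two demonstrations then give regret $O(\sqrt{MT}\log^{3/2}M)$, while the oracle needs $\Omega(\sqrt{MT})$ for $T\ge M$.

The upper bound in part 1 is attained by behaviour cloning. The lower bound uses two contexts, two actions, $H=1$ and $T+1$ states. It applies to every way of fitting a prior to single demonstrations, including ExPerior.

**Remark.** If the context determines the expert's trajectory, a second demonstration is a copy of the first, so $P^{(1)}$ determines $P^{(2)}$. This is why the separation does not appear in multi-armed bandits or deterministic environments.

Our learners never estimate the contexts. From the pairs they use only $P^{(1)}$ and the subspace $U_\mu$, which contains the trajectory distribution of the expert for the current task.

## 5 Learning with Shared Transitions

We first assume that all contexts have the same transitions, as [1] do for MDPs. Experts may be randomized in this section, which covers the noisily rational experts of [1]. Regret is still measured against the expert.

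Let $\mathcal K$ be the set of probability distributions in $U_\mu$. To *clone* $q\in\mathcal K$ is to draw each action from its conditional distribution under $q$, given the history.

> **Algorithm 1: Max-Entropy Cloning**
>
> **Input:** $P^{(2)}$ and a step size $\eta>0$. Set $q_1=P^{(1)}$.
>
> For $t=1,\dots,T$, clone $q_t$, observe $(\tau_t,y_t)$, and set
> $$q_{t+1}=\arg\min_{q\in\mathcal K}\ \eta(1-y_t)\frac{q(\tau_t)}{q_t(\tau_t)}+\mathrm{KL}(q\,\|\,q_t).$$

**Theorem 2 (Max-Entropy Cloning).** Let $\mu$ be a finitely supported prior with shared transitions, rank at most $d$ and entropy at most $\kappa>0$. With $\eta=\sqrt{\kappa/(17dT)}$, Algorithm 1 has Bayesian regret at most $9\sqrt{d\kappa T}$.

See Appendix A.3 for the proof. The bound has the form of the one in [8], with the rank in place of the number of arms and with no knowledge of the prior. Each update is a convex program in at most $d$ variables. For $d/T\le\kappa\le1$, the bound is tight up to a constant:

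**Proposition 3.** Let $M\ge2$ and $0<\kappa\le1$. There is a setting with $H=1$, two actions and shared transitions in which the following holds. Every learner given $P^{(2)}$ has regret at least $\frac1{40}\min\{\kappa T,\sqrt{M\kappa T}\}$ on some prior with at most $M$ contexts and entropy at most $\kappa$.

On these priors, an oracle can obtain $O(\sqrt{T\log M})$ using EXP4 [12]. Theorem 1 therefore compares worst cases. Pairs do not match the oracle on every prior.

## 6 Learning with Context-Dependent Transitions

When transitions depend on the context, cloning $q$ need not produce trajectories distributed as $q$. The value of the cloned policy is then no longer linear in $q$. We turn to posterior sampling, denoted $\mathrm{PS}(\mu)$. In each episode it draws a context from the posterior under $\mu$ and runs that context's expert policy.

Let $U\neq\{0\}$ be a subspace of $\mathbb R^{\mathcal X}$ of dimension at most $d$, and let $\mathrm{dist}(P,U)=\min_{v\in U}\|P-v\|_1$. With $C_0=2000$, define the regret budget
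$$b_U(c)=C_0\sqrt{dT}\log^{3/2}(2d)+64\,T\,\mathrm{dist}(P_c,U).$$
For a distribution $q$ on $\mathcal X$ and $0<\kappa\le\log(2d)$, define a second budget
$$b_{U,q,\kappa}(c)=C_0\sqrt{d\kappa T}\,\log\frac{2d}\kappa\cdot\Big(1+\frac{\mathrm{KL}(P_c\|q)}{\kappa}\Big)$$
if $P_c\in U$, and $b_{U,q,\kappa}(c)=\infty$ otherwise.

**Theorem 4 (Rank Controls Regret).** Let $b$ be either budget.

1. Every finitely supported prior $\mu$ satisfies $\mathrm{Reg}(\mathrm{PS}(\mu),\mu)\le\mathbb E_\mu b(c)$.
2. For every $\delta>0$, there is a learner $\mathsf L$, which knows $b$ but no prior, such that $\mathrm{Reg}(\mathsf L,c)\le b(c)+\delta$ for **every** context $c$.

The proof, in Appendix A.4, has two ideas. First, we measure what the learner finds out about $k$ *virtual demonstrations* from its own context, which it never sees. These carry at most $k\log(2d)$ nats, and they determine $P_c$ with weighted squared error $d/k$. The product does not depend on $k$, so chaining over $k=1,2,4,\dots$ costs only a logarithmic factor.

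Second, we replace the policy $\pi_c(\tau)$ by a Lipschitz rounding of $P_c(\tau)$. The rounding is wrong only when the context makes $\tau$ less likely than the learner expects. In that case the error has a favourable sign, so the transitions need no separate estimate.

The learner in part 2 keeps the design of ExPerior: it computes a prior offline and runs posterior sampling. Its priors put more weight on contexts where earlier priors exceeded the budget.

> **Algorithm 2: Posterior Sampling with Calibrated Priors**
>
> **Input:** a budget $b$, a finite net $\mathcal N$ of contexts, and parameters $J,\gamma$.
>
> **Offline:** for $j=1,\dots,J$ and $c\in\mathcal N$, set
> $$\mu_j(c)\propto\exp\Big\{\gamma\sum_{i<j}\big[\mathrm{Reg}(\mathrm{PS}(\mu_i),c)-b(c)\big]\Big\}.$$
> **Online:** draw $j$ uniformly and run $\mathrm{PS}(\mu_j)$.

Since $b_U$ allows misspecification, the number of contexts need not be finite.

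**Corollary 5 (Arbitrary Priors).** For any prior, let $D=\mathrm{diag}(P^{(1)})$, restricted to the support of $P^{(1)}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $D^{-1/2}P^{(2)}D^{-1/2}$. A learner given $P^{(2)}$ can attain
$$\mathrm{Reg}\lesssim\min_{d\ge1}\Big\{\sqrt{dT}\log^{3/2}(2d)+T\Big(\sum_{i>d}\sigma_i\Big)^{1/2}\Big\}.$$

### 6.1 Finitely Many Demonstrations

As in [1], suppose that the learner knows a large class $\mathcal C$ of possible contexts but not the prior on it. It now sees $N$ independent pairs from $P^{(2)}$.

**Theorem 6 (Finite Samples).** Let $2\le|\mathcal C|<\infty$ and $d\ge1$. There is a learner that, for every prior on $\mathcal C$ of rank at most $d$, has expected regret
$$\mathrm{Reg}\lesssim\sqrt{dT}\log^{3/2}(2d)+T\Big(\frac{d^3\log|\mathcal C|}{N}\Big)^{1/4}.$$

Both results are proved in Appendix A.5. Theorem 6 needs no eigengap, minimum context probability or separation between contexts. Once $N\ge dT^2\log|\mathcal C|$, the size of the class disappears from the regret bound. In contrast, the lower bound for single demonstrations holds with $N=\infty$, rank two and $\log_2|\mathcal C|=T$.

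## 7 Conclusion

Under unobserved heterogeneity, single demonstrations leave a worst-case regret that is linear in $T$. A second demonstration per expert gives the oracle's minimax rate, and further ones can improve only logarithmic factors. Datasets should therefore record which trajectories share a context, even when the context itself cannot be recorded.

The results have limitations. Algorithm 2 is not computationally efficient, and the objective in Algorithm 1 is a sum over trajectories. We do not claim that the dependence on $N$ in Theorem 6 is optimal. We handle randomized experts and context-dependent transitions separately, and their combination remains open.

## A Proofs

### A.1 Notation

Logarithms are natural, $u_+=\max\{u,0\}$, and $\mathcal D=\{1,2,4,\dots\}$.

Suppose each context has a vector $v_c\in U$ with $\|v_c\|_1=1$, where $\dim U\le d$. The *virtual demonstrations* $Z_1,Z_2,\dots$ are independent given $c$. Each has the form $(\tau,\operatorname{sgn}v_c(\tau))$ with $\tau\sim|v_c|$. For a function $F$ of $c$, write $F_k=\mathbb E[F\mid Z_{1:k}]$ and $F_0=\mathbb EF$. In Appendix A.2, $c$ has an arbitrary finitely supported distribution.

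### A.2 Useful Lemmas

**Lemma 7 (Information).** We have $I(c;Z_1)\le\log(2d)$ and $I(c;Z_{1:k})\le\min\{kI(c;Z_1),\,2d\sqrt k\}$.

*Proof.* Suppose finitely many vectors $w_c$ of unit $\ell_1$ norm span a space of dimension $n$. Choose $n$ of them that span the largest volume. By Cramer's rule, every $w_c$ is a combination of these with coefficients in $[-1,1]$ (a barycentric spanner [19]). Hence $\sum_x\max_c|w_c(x)|\le n$.

Apply this to the vectors $v_c^{\otimes k}$, whose span has dimension at most $\binom{d+k-1}{k}\le(k+1)^d$. For fixed $\tau_1,\dots,\tau_k$, the vectors of $U$ realize at most $\sum_{i\le d}\binom ki\le(k+1)^d$ sign patterns in $\{\pm1\}^k$, because this bounds the number of cells cut out by $k$ hyperplanes in $\mathbb R^d$. Therefore
$$\Sigma_k:=\sum_z\max_c\mathbb P(Z_{1:k}=z\mid c)\le(k+1)^{2d},\qquad\Sigma_1\le2d.$$

Mutual information is at most the average KL divergence to any fixed distribution. Taking the distribution proportional to the maximum above gives $I(c;Z_{1:k})\le\log\Sigma_k$. Now use $\log(k+1)\le\sqrt k$. The bound $kI(c;Z_1)$ follows from conditional independence. ∎

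**Lemma 8 (Estimation).** Let $\lambda(\tau)=\mathbb E|v_c(\tau)|$. There are numbers $\ell(\tau)\ge0$ with $\sum_\tau\ell(\tau)\le d$ such that, for every $\tau$ and $k\ge1$, the variable $Y=v_c(\tau)$ satisfies
$$\mathbb EY^2\le\lambda(\tau)\ell(\tau),\qquad\mathbb E(Y-Y_k)^2\le\lambda(\tau)\ell(\tau)/k .$$

*Proof.* Set $\ell=0$ where $\lambda=0$, and restrict to the other coordinates. Let $\Pi$ be the orthogonal projection onto the span of the vectors $v_c/\sqrt\lambda$, and put $\ell(\tau)=\Pi(\tau,\tau)$. These numbers sum to at most $d$.

Fix $\tau$. For $Z=(\tau',\sigma)$, define $W(Z)=\sigma\,\Pi(\tau,\tau')\sqrt{\lambda(\tau)/\lambda(\tau')}$. Then $\mathbb E[W\mid c]=v_c(\tau)$. Since $\tau'$ has marginal distribution $\lambda$,
$$\mathbb EW^2=\lambda(\tau)\sum_{\tau'}\Pi(\tau,\tau')^2=\lambda(\tau)\ell(\tau).$$
Jensen's inequality gives the first claim. The average of $W(Z_1),\dots,W(Z_k)$ estimates $Y$ with mean squared error at most $\mathbb EW^2/k$, and $Y_k$ does at least as well. ∎

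The next lemma is the central step. It bounds the contribution of one trajectory to the regret.

**Lemma 9 (Rounding and Chaining).** Fix $\tau$, and write
$$\pi=\pi_c(\tau),\qquad X=P_c(\tau),\qquad Y=v_c(\tau),\qquad G=\mathcal T_c(\tau)\big(1+r_c(\tau)\big).$$
Let $p=\mathbb E\pi$, $g=\mathbb EG$, $e=\mathbb E|X-Y|$ and $J_k=p\,\mathbb E(\sqrt{G_k}-\sqrt g)^2$. With $\ell=\ell(\tau)$ from Lemma 8,
$$\mathrm{Cov}(\pi,G)\le32e+62S,\qquad\text{where } S=\sum_{k\in\mathcal D}\sqrt{\ell J_k/k}.$$

*Proof.* We use the facts $\pi\in\{0,1\}$, $X=\pi X$, $0\le X\le G$ and $\pi G\le2X$. Put $x=\mathbb EX$ and $\lambda=\mathbb E|Y|$.

Since $\mathrm{Cov}(\pi,G)\le2x$, we may assume $x>2e$. Then $p,g>0$ and $\lambda\le2x$. By Lemma 8,
$$x/2\le\mathbb E[\pi|Y|]\le\sqrt{p\lambda\ell}\le\sqrt{2px\ell},$$
so $x\le8p\ell$. Set $\theta=\max\{g,\,x/(8p)\}$, so that $\lambda\le16p\theta$.

*Step 1: large values of $X$.* We show that $O:=\mathbb E(X-4\theta)_+$ satisfies
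$$O\le8e+8S.\tag{1}$$
For any $k\ge1$,
$$X-4\theta=(X_k-2\theta)+(Y-Y_k-2\theta)+(X-Y)+(Y_k-X_k).$$
For the first term, $(X_k-2\theta)_+\le(G_k-2g)_+\le2(\sqrt{G_k}-\sqrt g)^2$. For the second, use $(u-2\theta)_+\le u^2/(8\theta)$ and Lemma 8. Each of the last two has mean absolute value at most $e$. Thus
$$O\le2J_k/p+2p\ell/k+2e.$$
Suppose $O>8e$. Since $O\le x\le8p\ell$, some $k\in\mathcal D$ satisfies $8p\ell/O\le k\le16p\ell/O$. For this $k$, the last two terms total at most $O/2$. Hence $O\le4J_k/p\le64\ell J_k/(kO)$, which proves (1).

*Step 2: the case $\theta>g$.* We have $X\le(X-4\theta)_++4\theta\pi$ and $4\theta p=x/2$. So $x\le2O$, and $\mathrm{Cov}(\pi,G)\le4O\le32e+32S$.

*Step 3: rounding.* From now on $\theta=g$. Define
$$\phi(u)=\min\{1,2u_+/g\},\qquad\psi(a)=\min\{a,8g\}-g\quad(a\ge0).$$
The function $\phi$ is nonnegative and $(2/g)$-Lipschitz. The function $\psi$ is concave, with $\psi(g)=0$, $|\psi|\le7g$ and $|\psi(a)|\le4\sqrt g\,|\sqrt a-\sqrt g|$.

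If $\pi\ne\phi(X)$, then $\pi=1>\phi(X)$ and $X<g/2$. In that case $G\le2X<g$, so $\psi(G)<0$. Hence $\pi\psi(G)\le\phi(X)\psi(G)$ always holds. Also, $G-g=\psi(G)+(G-8g)_+$ and $\pi(G-8g)_+\le2(X-4g)_+$. Therefore
$$\mathrm{Cov}(\pi,G)\le\mathbb E[\phi(X)\psi(G)]+2O\le\mathbb E[\phi(Y)\psi(G)]+14e+2O.\tag{2}$$

*Step 4: chaining.* Let $A_k=\mathbb E[\phi(Y_k)\psi(G_k)]$, so that $A_0=0$. For $k\in\mathcal D$, put $k'=\lfloor k/2\rfloor$. Since $\phi\ge0$ and $\psi$ is concave, the conditional Jensen inequality gives $\mathbb E[\phi(Y_{k'})\psi(G_k)]\le A_{k'}$. Lemma 8 gives
$$\mathbb E(Y_k-Y_{k'})^2\le\mathbb E(Y-Y_{k'})^2\le2\lambda\ell/k\le32pg\ell/k,$$
where the case $k=1$ uses the bound on $\mathbb EY^2$. By Cauchy–Schwarz,
$$A_k-A_{k'}\le\mathbb E\big[(\phi(Y_k)-\phi(Y_{k'}))\psi(G_k)\big]\le\frac2g\sqrt{\frac{32pg\ell}k}\cdot4\sqrt{\frac{gJ_k}p}\le46\sqrt{\frac{\ell J_k}k}.$$
So $A_k\le46S$ for all $k\in\mathcal D$.

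The same Jensen argument gives $\mathbb E[\phi(Y)\psi(G)]\le A_k+14\,\mathbb E|Y-Y_k|$, and the last term tends to zero as $k\to\infty$. With (1) and (2), this yields $\mathrm{Cov}(\pi,G)\le30e+62S$. ∎

### A.3 Regret Bound for Max-Entropy Cloning

All vectors in $U_\mu$ vanish outside the support of $P^{(1)}$, so we restrict $\mathcal X$ to that support.

**Lemma 10 (Stability).** For a strictly positive $q\in\mathcal K$, define
$$\Gamma_q(\tau)=\max_{q'\in\mathcal K}\Big\{\eta\Big(1-\frac{q'(\tau)}{q(\tau)}\Big)-\mathrm{KL}(q'\|q)\Big\}.$$
Then $\mathbb E_{\tau\sim q}\Gamma_q(\tau)\le17d\eta^2$.

*Proof.* We have $0\le\Gamma_q\le\eta$, and any maximizer satisfies $\mathrm{KL}(q'\|q)\le\eta$. Let
$$\mathcal W=\{q'/q-1:\ q'\in\mathcal K,\ \mathrm{KL}(q'\|q)\le\eta\}.$$
This set is convex, contains $0$, and spans at most $d$ dimensions. Put $\omega(u)=\min\{u^2,|u|\}$. For $u\ge-1$ we have $(1+u)\log(1+u)-u\ge\omega(u)/3$. So for $w=q'/q-1$,
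$$\mathrm{KL}(q'\|q)\ge\tfrac13\mathbb E_q\,\omega(w).\tag{3}$$

Let $B=\{\tau:w(\tau)\ge1\text{ for some }w\in\mathcal W\}$. We claim that $q(B)\le16d\eta$, and may assume that $B$ is nonempty. For each $\tau\in B$, convexity gives $w_\tau\in\mathcal W$ with $w_\tau(\tau)=1$. Draw $\tau_1,\dots,\tau_{2d}$ independently from $q(\cdot\mid B)$, and set $A_{ij}=w_{\tau_i}(\tau_j)$.

The matrix $A$ has unit diagonal and rank at most $d$. The orthogonal projection $\Pi$ onto its kernel has rank $n\ge d$ and entries in $[-1,1]$. Since $\mathrm{tr}(A\Pi)=0$,
$$n\le\sum_{i\ne j}|A_{ij}\Pi_{ij}|\le\sum_{i\ne j}\Big(\omega(A_{ij})+\tfrac14\Pi_{ij}^2\Big)\le\sum_{i\ne j}\omega(A_{ij})+\frac n4 .$$
Taking expectations and using (3) gives $3d/4\le4d^2\cdot3\eta/q(B)$, which proves the claim. Hence $B$ contributes at most $16d\eta^2$ to $\mathbb E_q\Gamma_q$.

Outside $B$, every $w\in\mathcal W$ satisfies $|w|\le1$. Restrict $\mathrm{span}\,\mathcal W$ to $B^c$, and take an orthonormal basis $(f_i)$ for the inner product $\mathbb E_q[ff'\mathbf 1_{B^c}]$. The function $\Lambda=\sum_if_i^2$ satisfies $\mathbb E_q[\Lambda\mathbf 1_{B^c}]\le d$.

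For $\tau\notin B$, let $w$ correspond to a maximizer in $\Gamma_q(\tau)$, and put $a=(\mathbb E_q[w^2\mathbf 1_{B^c}])^{1/2}$. Cauchy–Schwarz and (3) give
$$\Gamma_q(\tau)\le\eta a\sqrt{\Lambda(\tau)}-a^2/3\le\tfrac34\eta^2\Lambda(\tau).$$
So $B^c$ contributes at most $d\eta^2$. ∎

*Proof of Theorem 2.* Let $x$ be a prefix that is empty or ends in an action. The identity $q(x,s)=q(x)\mathcal T(s\mid x)$ between prefix marginals is linear in $q$ and holds for every $P_c$. It therefore holds on $\mathcal K$. Thus cloning $q_t$ gives $\tau_t\sim q_t$.

Each $q_t$ is strictly positive, by induction, because $u\log u$ has slope $-\infty$ at zero. Let $L_t(q)=(1-y_t)q(\tau_t)/q_t(\tau_t)$. First-order optimality of $q_{t+1}$ gives
$$\eta\big(L_t(q_{t+1})-L_t(P_c)\big)\le\mathrm{KL}(P_c\|q_t)-\mathrm{KL}(P_c\|q_{t+1})-\mathrm{KL}(q_{t+1}\|q_t).$$
Adding $\eta(L_t(q_t)-L_t(q_{t+1}))$ to both sides, we get
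$$\eta\big(L_t(q_t)-L_t(P_c)\big)\le\mathrm{KL}(P_c\|q_t)-\mathrm{KL}(P_c\|q_{t+1})+\Gamma_{q_t}(\tau_t).$$

Given $c$ and the past, the left side has mean $\eta\langle P_c-q_t,r_c\rangle$. Summing over $t$ and applying Lemma 10 bounds the regret in context $c$ by $\mathrm{KL}(P_c\|P^{(1)})/\eta+17\eta dT$. The divergence has mean $\mathrm{Ent}(\mu)\le\kappa$, so the Bayesian regret is at most $2\sqrt{17d\kappa T}\le9\sqrt{d\kappa T}$. ∎

### A.4 Regret Bound for Posterior Sampling

*Proof of Theorem 4, part 1.* Choose $v_c\in U$ with $\|v_c\|_1=1$ and $\|P_c-v_c\|_1\le2\,\mathrm{dist}(P_c,U)$. To do so, normalize a nearest point of $U$. If that point is zero, the distance is one and any unit vector of $U$ works.

Draw the virtual demonstrations independently of the interaction, given $c$. Write $o_t=(\tau_t,y_t)$.

*One episode.* Condition on $o_{<t}$, and use the subscript $t$ for conditional quantities. Given $c$, the law of the $Z_i$ is unchanged. So Lemmas 8 and 9 apply to the posterior.

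The sampled policy is independent of $(c,Z_1,Z_2,\dots)$ and has mean $p(\tau)$. Every policy satisfies $\sum_\tau\pi(\tau)\mathcal T_c(\tau)=1$, so adding one to the reward does not change the regret. The expected regret of the episode is therefore
$$\Delta_t=\sum_\tau\mathbb E_t\big[(\pi_c(\tau)-p(\tau))\mathcal T_c(\tau)r_c(\tau)\big]=\sum_\tau\mathrm{Cov}_t\big(\pi_c(\tau),G(\tau)\big).$$

Let $\nu_k$ be the conditional law of $o_t$ given $Z_{1:k}$. Then $p(\tau)G_k(\tau)=2\nu_k(\tau,1)+\nu_k(\tau,0)$ for all $k\ge0$. The reverse triangle inequality in $\mathbb R^2$, followed by $\sum(\sqrt\nu-\sqrt{\nu'})^2\le\mathrm{KL}(\nu\|\nu')$, gives
$$\sum_\tau J_k(\tau)\le2\,\mathbb E_t\sum_o\Big(\sqrt{\nu_k(o)}-\sqrt{\nu_0(o)}\Big)^2\le2I_t(Z_{1:k};o_t).$$
Sum Lemma 9 over $\tau$, using Cauchy–Schwarz and $\sum_\tau\ell(\tau)\le d$:
$$\Delta_t\le32\,\mathbb E_t\|P_c-v_c\|_1+88\sum_{k\in\mathcal D}\sqrt{d\,I_t(Z_{1:k};o_t)/k}.$$

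*All episodes.* By the chain rule and data processing,
$$\sum_t\mathbb E\,I_t(Z_{1:k};o_t)=I(Z_{1:k};o_{1:T})\le I(Z_{1:k};c).$$
Jensen's inequality, Cauchy–Schwarz over $t$ and Lemma 7 now give
$$\mathrm{Reg}(\mathrm{PS}(\mu),\mu)\le64T\,\mathbb E\,\mathrm{dist}(P_c,U)+88\sqrt{dT}\;\Psi\big(I(c;Z_1)\big),\tag{4}$$
where $\Psi(u)=\sum_{j\ge0}\min\{\sqrt u,\sqrt{2d}\,2^{-j/4}\}$.

For $0<u\le\log(2d)$ we have $\log(2d/u)\ge1$. Splitting the sum at $j=2\log_2(2d/u)$ gives
$$\Psi(u)\le\sqrt u\,\Big(2\log_2\frac{2d}u+1+\frac1{1-2^{-1/4}}\Big)\le11\sqrt u\log\frac{2d}u .\tag{5}$$

For $b_U$, combine (4) with $\Psi(I(c;Z_1))\le\Psi(\log 2d)\le22\log^{3/2}(2d)$.

For $b_{U,q,\kappa}$, we may assume that $P_c\in U$ on the support of $\mu$. Then $v_c=P_c$ and $I(c;Z_1)\le\mathbb E\,\mathrm{KL}(P_c\|q)$. Combine (4) and (5) with $\Psi(u)\le(1+u/\kappa)\Psi(\kappa)$. ∎

*Proof of Theorem 4, part 2.* Regret lies in $[-T,T]$, so only contexts with $b(c)\le T$ need attention. If there are none, any learner works.

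For any learner, the probability of $o_{1:T}$ in context $c$ is
$$w(o_{1:T})\prod_t\mathcal T_c(\tau_t)\,r_c(\tau_t)^{y_t}\big(1-r_c(\tau_t)\big)^{1-y_t},$$
where $w\in[0,1]$ does not depend on $c$. So $\mathrm{Reg}(\mathsf L,c)$ is Lipschitz in $(\mathcal T_c,r_c,\pi_c)\in[0,1]^{3|\mathcal X|}$, uniformly over learners.

The points $(\mathcal T_c,r_c,\pi_c,b(c))$ with $b(c)\le T$ form a bounded set. Hence there is a finite set $\mathcal N$ of such contexts with the following property: for each $c$ with $b(c)\le T$, some $c'\in\mathcal N$ has $\mathrm{Reg}(\mathsf L,c')-b(c')$ within $\delta/2$ of $\mathrm{Reg}(\mathsf L,c)-b(c)$ for all $\mathsf L$.

Run Algorithm 2 on $\mathcal N$, letting posterior sampling act arbitrarily after a history of probability zero. The gains $g_j(c)=\mathrm{Reg}(\mathrm{PS}(\mu_j),c)-b(c)$ lie in $[-2T,T]$. Part 1 says that $\mathbb E_{\mu_j}g_j\le0$. With $\gamma=\sqrt{8\log|\mathcal N|/J}/(3T)$, the exponential-weights bound [20, Theorem 2.2] states that
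$$\max_{c\in\mathcal N}\frac1J\sum_jg_j(c)\le\frac1J\sum_j\mathbb E_{\mu_j}g_j+3T\sqrt{\frac{\log|\mathcal N|}{2J}}.$$
The left side is the largest excess of the algorithm's regret over $b$ on $\mathcal N$. For large $J$, the right side is at most $\delta/2$. ∎

### A.5 Approximate Expert Subspaces

*Proof of Corollary 5.* Let $\Pi$ project onto the top $d$ eigenvectors of $D^{-1/2}P^{(2)}D^{-1/2}$, and let $U=D^{1/2}\,\mathrm{range}(\Pi)$. Since $\|D^{1/2}z\|_1\le\|z\|_2$,
$$\mathbb E\,\mathrm{dist}(P_c,U)^2\le\mathbb E\big\|(I-\Pi)D^{-1/2}P_c\big\|_2^2=\sum_{i>d}\sigma_i.$$
Apply part 2 of Theorem 4 with $b_U$, $\delta=1$ and the minimizing $d$. ∎

*Proof of Theorem 6.* Let $\mathfrak U$ be the family of spans of $d$-tuples from $\{P_c:c\in\mathcal C\}$. It contains $U_\mu$ and has at most $|\mathcal C|^d$ members. By $\ell_1$–$\ell_\infty$ duality, for each $c$ and $U\in\mathfrak U$ there is $f_{c,U}:\mathcal X\to[-1,1]$, orthogonal to $U$, with $\langle f_{c,U},P_c\rangle=\mathrm{dist}(P_c,U)$. From the pairs $(\tau_i,\tau_i')$, choose
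$$\widehat U\in\arg\min_{U\in\mathfrak U}\ \max_{c\in\mathcal C}\ \frac1N\sum_{i=1}^Nf_{c,U}(\tau_i)f_{c,U}(\tau_i').$$

Each average has mean $f_{c,U}^\top P^{(2)}f_{c,U}$, which is zero for $U=U_\mu$. Let $\xi$ be the largest absolute deviation of an average from its mean. Hoeffding's maximal inequality gives
$$\mathbb E\xi\le\sqrt{2\log(2|\mathcal C|^{d+1})/N}\le\sqrt{6d\log|\mathcal C|/N}.$$
By the choice of $\widehat U$, every $f=f_{c,\widehat U}$ satisfies $f^\top P^{(2)}f\le2\xi$.

For $c$ in the support of $\mu$, the vector $P_c$ lies in the range of $P^{(2)}$. Cauchy–Schwarz, with the pseudoinverse $(P^{(2)})^+$, gives
$$\mathrm{dist}(P_c,\widehat U)^2=\langle f_{c,\widehat U},P_c\rangle^2\le2\xi\cdot P_c^\top(P^{(2)})^{+}P_c .$$
The last factor has mean $\mathrm{rank}(P^{(2)})\le d$, and the online context is independent of the pairs. So
$$\mathbb E\,\mathrm{dist}(P_c,\widehat U)\le\big(24d^3\log|\mathcal C|/N\big)^{1/4}.$$
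Apply part 2 of Theorem 4 with $b_{\widehat U}$ and $\delta=1$. ∎

### A.6 Lower Bounds

Let $n\ge1$, $K\ge2$ and $\alpha\in(0,1]$. Take $H=1$, $K$ actions and states $0,\dots,n$. State $0$ has probability $1-\alpha$, and every other state has probability $\alpha/n$.

Contexts are indexed by $x\in\mathcal A^n$. Action $x_i$ in state $i\ge1$ has mean reward $\frac12+\Delta$, where $\Delta=\frac18\min\{1,\sqrt{nK/(\alpha T)}\}$. All other means are $\frac12$. The expert plays $x_i$ in state $i$ and a fixed action in state $0$. The following argument is the standard one from [12].

**Lemma 11.** For uniform $x$, every learner has expected regret at least $\frac1{32}\min\{\alpha T,\sqrt{nK\alpha T}\}$.

*Proof.* Fix $i\ge1$ and the other coordinates of $x$. Let $\mathbb P_a$ be the law of the interaction when $x_i=a$. Let $\mathbb P_\varnothing$ be its law when all means in state $i$ are $\frac12$. If $N_a$ counts the plays of $a$ in state $i$, then $\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_a)\le4\Delta^2\,\mathbb E_\varnothing N_a$ and $\sum_a\mathbb E_\varnothing N_a=\alpha T/n$. By the inequalities of Pinsker and Jensen,
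$$\frac1K\sum_a\mathrm{TV}(\mathbb P_\varnothing,\mathbb P_a)\le\sqrt{\frac{2\Delta^2\alpha T}{nK}}\le\frac14 .$$

In any episode, the probability that the learner would choose $a$ in state $i$ is a $[0,1]$-valued function of the past. Its mean under $\mathbb P_a$, averaged over $a$, is thus at most $\frac1K+\frac14\le\frac34$. The state is independent of the past. Summing over states and episodes gives regret at least $\alpha T\Delta/4$. ∎

*Proof of Proposition 3.* Take $\mathcal A=\mathbb F_2$, $\alpha=\kappa$, $j=\lfloor\log_2M\rfloor$ and $n=2^j-1\ge M/3$. Identify the states $i\ge1$ with the nonzero vectors of $\mathbb F_2^j$. Let $\mu_x$ be uniform on the contexts $(x_i+\langle u,i\rangle)_i$ for $u\in\mathbb F_2^j$.

Under $\mu_x$, the coordinates are uniform and pairwise independent. So the entropy is $\alpha\log2\le\kappa$, and $P^{(2)}$ does not depend on $x$. If $x$ is uniform, then so is $c\sim\mu_x$. By Lemma 11, some $\mu_x$ forces regret at least $\frac1{32}\min\{\kappa T,\sqrt{2M\kappa T/3}\}$. ∎

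### A.7 Proof of Theorem 1

*Lower bound for $m=1$.* Take $K=2$, $n=T$ and $\alpha=\min\{\kappa,1\}$. Let $\mu_x$ be uniform on $x$ and its complement. Its entropy is $\alpha\log2\le\kappa$, and $P^{(1)}$ does not depend on $x$. Averaging over $x$ and applying Lemma 11 gives $\mathfrak R_1\ge\alpha T/32$.

*Upper bound for $m=1$.* Let $\pi_0$ play, after each history, the most likely next action under $P^{(1)}$. Its regret per episode in context $c$ is at most $\sum_\tau P_c(\tau)(1-\pi_0(\tau))$, the probability that the expert ever disagrees with it.

For any distribution $(p_a)$, the number $1-\max_ap_a$ is at most its Shannon entropy. Since the expert's action is determined by $c$ and the history, the average probability of a disagreement is at most
$$\sum_hI(c;a_h\mid s_{\le h},a_{<h})\le I(c;\tau)\le\kappa .$$
Thus $\mathfrak R_m\le\mathfrak R_1\le\min\{\kappa,1\}T$ for all $m$.

*Lower bound for the oracle.* Take $n=1$, $K=M$, $\alpha=\bar\kappa$ and the uniform prior. It has $M$ contexts and entropy $\alpha\log M=\kappa$, so Lemma 11 gives the stated bound. An oracle can compute $P^{(m)}$, so $\mathfrak R_{\rm oracle}\le\mathfrak R_m$.

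*Upper bound for $m\ge2$.* The distribution $P^{(m)}$ determines $U=U_\mu$ and $q=P^{(1)}$. Apply part 2 of Theorem 4 with $d=M$, budget $b_{U,q,\kappa}$ and $\delta=\sqrt{M\kappa T}$. Every context in the support of $\mu$ has $P_c\in U$, and $\mathbb E_\mu\mathrm{KL}(P_c\|q)=\mathrm{Ent}(\mu)\le\kappa$. Hence
$$\mathfrak R_m\le(2C_0+1)\sqrt{M\kappa T}\,\log\frac{2M}{\kappa}.\qquad\blacksquare$$
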